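\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\na}{\nabla}
\newcommand{\la}{\lambda}
\newcommand{\De}{\Delta}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of global and quadratic convergence of a primal-dual
interior-point relaxation method for nonlinear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using a single potential function, we give a short proof of the convergence
theorems of Liu, Dai and Huang for their primal-dual interior-point relaxation
method. The potential is the norm of the residual plus a multiple of the square
root of the barrier parameter, and no operation of the method increases it. This
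replaces the case analysis of the original proof, and shows that the whole
sequence of residuals tends to zero where only a subsequence was known to do so.
The quadratic rate follows from one Taylor expansion. The original proofs rely on
three conditions that are missing from the printed hypotheses. We state these
conditions, and show by examples that the theorems are false if any one of them
is omitted.
\end{abstract}

\section{Introduction}

This paper concerns the nonlinear program
\begin{equation}\label{nlp}
\min\ f(x)\qquad\text{s.t.}\quad h(x)=0,\quad x\ge0,
\end{equation}
in which $f:\RR^n\to\RR$ and $h:\RR^n\to\RR^m$ are of class $C^2$.
Interior-point methods approach \eqref{nlp} through the logarithmic-barrier
subproblem
\begin{equation}\label{bar}
\min\ f(x)-\mu\sum_{j=1}^n\ln x_j\qquad\text{s.t.}\quad h(x)=0 .
\end{equation}

Dai, Liu and Sun \cite{DLS} eliminated the slack variables of a barrier augmented
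Lagrangian in closed form. With the resulting functions, Liu and Dai \cite{LD}
built a relaxation method whose iterates need not be positive. Liu, Dai and Huang
\cite{LDH} then recast \eqref{bar} as a mini-max problem and proposed a Newton
method that updates $\mu$ together with the iterates. Related constructions appear
in \cite{LDHS,DDLZ}.

The main result of \cite{LDH} is that the method converges globally (Theorem~4.4)
and at a quadratic local rate (Theorems~5.4 and~5.5); we use the numbering of the
arXiv version. We know of no other proof of it. One operation of the method, the
division of $\mu$ by a constant, can raise the merit function. The global proof in
\cite{LDH} therefore treats three cases by separate arguments, and in one of them
it controls only a subsequence. The local proof studies an enlarged system in
which $\mu$ is an unknown, using a lemma whose proof is omitted.

In this paper, we observe that a quantity of the form
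\[
V=\|\text{residual}\|+\kappa\sqrt{\mu}
\]
never increases, and that $V=O(\sqrt\mu)$ whenever $\mu$ is lowered. Hence
$\mu\to0$ forces the residual to zero, however the reductions of $\mu$ come about.
If $\mu$ does not tend to zero, the equations stay smooth and the usual Armijo
argument gives a contradiction. Near a solution, $\mu$ is at most of the order of
the squared error, so it can be put in the Taylor remainder and no enlarged system
is needed.

The theorems of \cite{LDH} are not true exactly as printed. Their proofs use that
the search direction gives sufficient descent, that the rank of $\na h$ survives in
the limit, and that the active constraint gradients at the solution, including those
of the bounds, are linearly independent. We call these conditions (D), (R) and (L).
Under them we obtain all the conclusions of the three theorems, with a stronger
global conclusion and a weaker hypothesis on the penalty parameter. We also prove
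that none of the three conditions can be dropped.

Several of our tools are known. The residual contains the
Chen--Harker--Kanzow--Smale smoothing function (see \cite{K}), and Lipschitz
estimates in $\sqrt\mu$ are standard for such functions \cite{KP}. The residual is
compared with the smoothing parameter in noninterior path-following \cite{BX}, and
Qi, Sun and Zhou \cite{QSZ} include this parameter in their merit function. The
argument with a rejected trial step is classical \cite[Section~1.2]{B}, and our local
estimate is of the kind found in \cite{DM,DES}. Our contribution is the use of $V$
for this method, together with the examples. No result of these works is assumed in
the proofs.

Section~2 collects the facts on the smoothing functions, and section~3 describes the
method and its potential. Global and local convergence are proved in sections~4
and~5. Section~6 contains the examples, on which the proofs do not depend, and
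section~7 concludes.

We write $w=(x,\la,s)\in\RR^n\times\RR^m\times\RR^n$ and
$L(w)=f(x)-\la^Th(x)-s^Tx$. The point $w$ is a Karush--Kuhn--Tucker (KKT) triple if
$\na_xL(w)=0$, $h(x)=0$, $x\ge0$, $s\ge0$ and $x^Ts=0$. The columns of $\na h$ are
the gradients $\na h_i$. The index $k$ counts iterations, $j$ denotes a component,
$e_j$ is a coordinate vector, and unmarked norms are Euclidean.

\section{The smoothing functions and the mini-max problem}

For $\mu\ge0$ and $\rho>0$, define $z,y\in\RR^n$ as in \cite{LD,LDH} by
\begin{equation}\label{zy}
z_j=\frac{\sqrt{(s_j-\rho x_j)^2+4\rho\mu}-(s_j-\rho x_j)}{2\rho},\qquad
y_j=\frac{\sqrt{(s_j-\rho x_j)^2+4\rho\mu}+(s_j-\rho x_j)}{2\rho}.
\end{equation}
These numbers are nonnegative and satisfy
\begin{equation}\label{id}
\rho y_j=s_j+\rho(z_j-x_j),\qquad \rho y_jz_j=\mu .
\end{equation}
The square root equals $\rho(z_j+y_j)$. Thus the formulas \eqref{zy} are smooth in
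all their arguments near any point with $z_j+y_j>0$, even if $\mu=0$ there.
Differentiating \eqref{id} at such a point, with $\rho$ fixed, gives
\begin{equation}\label{diff}
\mathrm d(x_j-z_j)=
\frac{\rho y_j\,\mathrm dx_j+z_j\,\mathrm ds_j-\mathrm d\mu}{\rho(z_j+y_j)} .
\end{equation}
Parts (1) and (2) of the next lemma also appear in \cite{LDH}.

\begin{lem}\label{lem:z}
(1) $z_j=x_j$ if and only if $x_j\ge0$, $s_j\ge0$ and $x_js_j=\mu$.\\
(2) For $\mu>0$, $|z_j-x_j|$ is nonincreasing in $\rho$.\\
(3) Replacing $\mu$ by $\mu'\ge0$ changes $z_j$ by at most
$|\sqrt\mu-\sqrt{\mu'}|/\sqrt\rho$.
\end{lem}

\begin{proof}
(1) If $z_j=x_j$, then $\rho y_j=s_j$ and \eqref{id} gives the three conditions.
Conversely, under these conditions the square root in \eqref{zy} is $s_j+\rho x_j$.

(2) By \eqref{id}, $u=z_j-x_j$ satisfies $s_j+\rho u=\mu/(x_j+u)$. Hence
$\partial u/\partial\rho=-u/(\rho+\mu/z_j^2)$.

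(3) The square root is the norm of $(s_j-\rho x_j,\,2\sqrt{\rho\mu})$. Apply the
triangle inequality.
\end{proof}

The method is motivated by the mini-max problem
\begin{equation}\label{mm}
\min_{h(x)=0}\ \sup_{s\in\RR^n}\Big\{f(x)+\sum_{j=1}^nG_j\Big\},\qquad
G_j=-\mu\ln z_j+s_j(z_j-x_j)+\frac\rho2(z_j-x_j)^2 .
\end{equation}
A pair $(x^*,s^*)$ is a local solution if $x^*$ is a local minimizer of the outer
problem and $s^*$ attains the supremum at $x^*$. The following equivalence is
\cite[Theorem~2.5]{LDH}. It is not used later, but the variational origin of $z$ in
\cite{DLS} (see also \cite{LDHS}) gives it without differentiating $G_j$.

\begin{thm}
Let $\mu,\rho>0$. Then $(x^*,s^*)$ solves \eqref{mm} locally if and only if $x^*>0$
solves \eqref{bar} locally and $s_j^*=\mu/x_j^*$ for every $j$. In that case $z=x^*$
at $(x^*,s^*)$, and if $\na h(x^*)$ has full column rank, then
$\na f(x^*)-\na h(x^*)\la^*-s^*=0$ for some $\la^*$.
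\end{thm}

\begin{proof}
By \eqref{id}, $z_j$ is the stationary point of the strictly convex function
$t\mapsto-\mu\ln t+s_j(t-x_j)+\frac\rho2(t-x_j)^2$ on $t>0$, so $G_j$ is its minimum
value. If $x_j>0$, the choice $t=x_j$ gives $G_j\le-\mu\ln x_j$. Equality holds exactly
when $z_j=x_j$, that is, when $s_j=\mu/x_j$. If $x_j\le0<s_j$, then $z_j\le\mu/s_j$
by \eqref{id}, and $G_j\ge-\mu\ln z_j\to\infty$ as $s_j\to\infty$. Thus the outer
problem is \eqref{bar}. The last assertion is the Lagrange multiplier rule for
\eqref{bar}.
\end{proof}

\section{The relaxation method and its potential}

Define the residual and the merit function by
\[
R(\mu,\rho,w)=\big(\na f(x)-\na h(x)\la-s,\ h(x),\ x-z\big),\qquad
\phi=\tfrac12\|R\|^2 .
\]
The map $R$ is continuous for $\mu\ge0$, $\rho>0$. By Lemma~\ref{lem:z}(1), the zeros of
$R(0,\rho,\cdot)$ are the KKT triples, whatever the value of $\rho$. With $Z=\diag(z)$
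and $Y=\diag(y)$, put
\[
H=\begin{pmatrix}
B&-\na h(x)&-I\\
\na h(x)^T&0&0\\
(Z+Y)^{-1}Y&0&\rho^{-1}(Z+Y)^{-1}Z
\end{pmatrix}.
\]
By \eqref{diff}, $H$ is the Jacobian of $R$ in $w$ when $B=\na^2_{xx}L(w)$. A subscript
$k$ means evaluation at $(\mu_k,\rho_k,w_k)$ and $B=B_k$, and we write $r_k=\|R_k\|$.

The following is Algorithm~1 of \cite{LDH} with tolerance zero, which is the setting of
the convergence theorems there. Our Step~1 stands for its Steps~0.1 and~5.1, and its
auxiliary parameter $\gamma$ has been eliminated.

\medskip
\noindent\textbf{Algorithm 1.} Choose $w_0$, $\mu>0$, $\rho_0>0$, $\eta>1$ and
$\gamma_0,\delta,\tau,\sigma\in(0,1)$. For $k=0,1,\dots$:
\begin{description}
\item[Step 1.] While $\mu>\eta\phi(\mu,\rho_k,w_k)$, replace $\mu$ by $\mu/\eta$; we call
this a \emph{cut}. Then set $\mu_k=\mu$.
\item[Step 2.] Set $\De\mu_k=\min\{0,\gamma_0\phi_k-\mu_k\}$, choose $B_k$, and find
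$d_k=(d_{xk},d_{\la k},d_{sk})$ from
\begin{equation}\label{newton}
H_kd_k=-R_k-\De\mu_k\,(\partial_\mu R)_k .
\end{equation}
\item[Step 3.] Let $\psi_k(\alpha)=\phi(\mu_k+\alpha\De\mu_k,\rho_k,w_k+\alpha d_k)$, and let
$\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
\begin{equation}\label{armijo}
\psi_k(\alpha)\le(1-2\tau\alpha)\phi_k .
\end{equation}
\item[Step 4.] Set $\mu=\mu_k+\alpha_k\De\mu_k$ and $w_{k+1}=w_k+\alpha_kd_k$.
\item[Step 5.] Set
$\rho_{k+1}=\max\{\rho_k,\ \sigma\|s_{k+1}\|_\infty/\max(\|x_{k+1}\|,1)\}$.
\end{description}

The parameter $\mu$ never increases, and $\rho$ never decreases. Since
$\mu_k+\De\mu_k=\min\{\mu_k,\gamma_0\phi_k\}$, induction gives
\begin{equation}\label{mu}
0<\mu_k\le\eta\phi_k,\qquad |\De\mu_k|<\mu_k .
\end{equation}
A run \emph{breaks down} if $d_k$ or $\alpha_k$ fails to exist. Otherwise it passes through
an infinite sequence of states $(\mu,\rho,w)$, one after each cut, each Step~4 and each
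Step~5. This includes the runs in which Step~1 never ends.

One standard criterion for nonsingularity serves both the global and the local analysis.

\begin{lem}\label{lem:H}
Let $z+y>0$ and $J=\{j:z_j=0\}$. Suppose that the columns of $\na h(x)$ and the vectors
$e_j$, $j\in J$, are linearly independent, and that
\[
q(v)=v^TBv+\rho\sum_{j\notin J}(y_j/z_j)v_j^2>0
\]
whenever $v\ne0$, $\na h(x)^Tv=0$ and $v_j=0$ for $j\in J$. Then $H$ is nonsingular.
\end{lem}

\begin{proof}
Let $(v,p,u)$ be in the kernel of $H$. The last two block rows give $\na h(x)^Tv=0$,
$v_j=0$ for $j\in J$, and $u_j=-\rho(y_j/z_j)v_j$ for $j\notin J$. Multiplying the first
block row by $v^T$ gives $q(v)=0$, so $v=0$. Then $u$ is supported on $J$ and
$\na h(x)p+u=0$. Hence $p=0$ and $u=0$.
\end{proof}

The next lemma is the key step. It involves no assumption on $B_k$ or $\na h$. Let
\[
V(\mu,\rho,w)=\|R(\mu,\rho,w)\|+\kappa\sqrt\mu,\qquad \kappa=\sqrt{n/\rho_0}.
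\]

\begin{lem}\label{lem:V}
Along any run that does not break down, the following hold.\\
(1) $V$ is nonincreasing, and $\sum_k\alpha_kr_k<\infty$.\\
(2) If $\mu\to0$, then $V\to0$. If moreover $\rho$ is bounded, every cluster point of $w$
is a KKT triple.
\end{lem}

\begin{proof}
(1) By Lemma~\ref{lem:z}(3), a cut raises $\|R\|$ by no more than it lowers
$\kappa\sqrt\mu$. Step~4 does not raise $\mu$, and it lowers $\|R\|$ by at least
$\tau\alpha_kr_k$, because $1-2\tau\alpha\le(1-\tau\alpha)^2$. Step~5 does not raise
$\|R\|$, by Lemma~\ref{lem:z}(2). Since $V\ge0$, the sum is finite.

(2) The positive parameter $\mu$ is lowered infinitely often. Both a cut and Step~4 can
lower it only from a state with $\mu>\gamma_0\phi$, and at such a state
\[
V\le\big(\sqrt{2/\gamma_0}+\kappa\big)\sqrt\mu .
\]
So $V\to0$ along these states, and by monotonicity along the whole run. If $\rho$ is
bounded, it has a limit $\rho^*$, and $R(0,\rho^*,\bar w)=0$ at every cluster point
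$\bar w$ by continuity.
\end{proof}

\section{Global convergence}

We begin with Assumption~4.1 of \cite{LDH}.

\begin{ass}\label{ass:g}\ \\
(1) $f$ and $h$ are of class $C^2$.\\
(2) $\{x_k\}$ is bounded.\\
(3) $\{B_k\}$ is bounded, and there is $\chi>0$ such that
$v^T(B_k+\rho_kZ_k^{-1}Y_k)v\ge\chi\|v\|^2$ for all $k$ and all $v$ with $\na h(x_k)^Tv=0$.\\
(4) Each matrix $\na h(x_k)$ has full column rank.
\end{ass}

Two further conditions are needed.
\begin{itemize}
\item[(D)] There is $\bar\tau>\tau$ such that $\psi_k'(0)\le-2\bar\tau\phi_k$ for all $k$.
\item[(R)] If $\{x_k\}$ is infinite, $\na h$ has full column rank at one or more of its
cluster points.
\end{itemize}
By \eqref{newton},
\[
\psi_k'(0)=-2\phi_k+\na_xL(w_k)^T\big(\na_{xx}^2L(w_k)-B_k\big)d_{xk},
\]
so (D) holds for the exact Hessian. The proofs of Lemmas~3.3 and~4.3 in \cite{LDH} omit
the last term, and thus use (D) with $\bar\tau=1$. The latter proof also deduces that
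$\{d_k\}$ is bounded from the nonsingularity of each $H_k$. This treats the rank condition
(4) as uniform in $k$, which implies (R). Examples~\ref{ex:D} and~\ref{ex:R} show that the
theorem fails without either condition.

\begin{thm}\label{thm:g}
Suppose that Assumption~\ref{ass:g}, (D) and (R) hold and that $\{\rho_k\}$ is bounded.
Then Algorithm~1 does not break down, and one of the following occurs.\\
(1) Step~1 never ends at some iteration $k$. Then $\mu\to0$, $\phi(\mu,\rho_k,w_k)\to0$,
and $w_k$ is a KKT triple.\\
(2) The sequence $\{w_k\}$ is infinite. Then $\mu_k\to0$ and $\phi_k\to0$. The sequence has
a cluster point, and each of its cluster points is a KKT triple.
\end{thm}

\begin{proof}
Lemma~\ref{lem:H} with $J=\emptyset$ provides $d_k$, and (D) provides $\alpha_k$ because
$\phi_k>0$. Statement (1) is contained in Lemma~\ref{lem:V}(2), so let $\{w_k\}$ be infinite.

By Step~5, $\sigma\|s_k\|_\infty\le\rho_k\max(\|x_k\|,1)$ for $k\ge1$, so $\{s_k\}$ is
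bounded. Since $\{r_k\}$ is bounded by Lemma~\ref{lem:V}(1), so is $\{\na h(x_k)\la_k\}$.
By (R), there is therefore an infinite index set $K$ along which $w_k$ and $B_k$ converge
and $\na h(x_k)$ has a limit $A$ of full column rank. In view of Lemma~\ref{lem:V}(2), it
remains to show that $\bar\mu=\lim\mu_k$ is zero.

Suppose that $\bar\mu>0$. Then $\phi_k\ge\bar\mu/\eta$ by \eqref{mu}, and
Lemma~\ref{lem:V}(1) gives $\alpha_k\to0$. Along $K$, the vectors $z_k$ and $y_k$ have
positive limits. As $A$ has full column rank, the orthogonal projector onto
$\ker\na h(x_k)^T$ converges to the one onto $\ker A^T$, so the inequality in
Assumption~\ref{ass:g}(3) passes to the limit. By Lemma~\ref{lem:H}, $H_k$ has a nonsingular
limit. Hence $(\De\mu_k,d_k)$ is bounded on $K$.

For large $k\in K$ the trial step $\beta_k=\alpha_k/\delta$ was rejected, and $\beta_k\to0$.
Since $\phi$ is $C^1$ for $\mu>0$, the mean value theorem gives
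\[
-2\tau\phi_k<\frac{\psi_k(\beta_k)-\psi_k(0)}{\beta_k}=\psi_k'(0)+o(1)
\le-2\bar\tau\phi_k+o(1)\qquad(k\in K).
\]
Thus $\phi_k\to0$ along $K$, which contradicts $\phi_k\ge\bar\mu/\eta$.
\end{proof}

Statement (1) is case (2) of \cite[Theorem~4.4]{LDH}. Statement (2) contains cases (1) and
(3) of that theorem, and extends the conclusion of case (3) from a subsequence to the whole
sequence. The hypothesis there that $\rho_k$ is eventually constant is weakened to
boundedness.

\section{Local convergence}

The local analysis starts from Assumption~5.1 of \cite{LDH} and does not use section~4.
Write $w^*=(x^*,\la^*,s^*)$, $B^*=\na_{xx}^2L(w^*)$ and $J^*=\{j:x_j^*=0\}$.

\begin{ass}\label{ass:l}\ \\
(1) $w_k\to w^*$ and $\mu_k\to0$.\\
(2) The second derivatives of $f$ and $h$ are Lipschitz continuous near $x^*$.\\
(3) $\na h(x^*)$ has full column rank.\\
(4) $x^*+s^*>0$.\\
(5) $v^TB^*v>0$ whenever $v\ne0$, $\na h(x^*)^Tv=0$ and $v_j=0$ for $j\in J^*$.
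\end{ass}

Item (3) has to include the active bounds:
\begin{itemize}
\item[(L)] The columns of $\na h(x^*)$ and the vectors $e_j$, $j\in J^*$, are linearly
independent.
\end{itemize}
The proofs in \cite{LDH} rest on the nonsingularity of the limiting matrix $H$ (Lemma~5.2
there). That property implies (L), since a relation $\na h(x^*)p+u=0$ with $u$ supported on
$J^*$ puts $(0,p,u)$ in the kernel. Example~\ref{ex:L} shows that the rate can be linear
without (L).

Put $E_k=\|w_k-w^*\|$ and $b_k=(B_k-B^*)d_{xk}$.

\begin{thm}\label{thm:l}
Suppose that Assumption~\ref{ass:l} and (L) hold and that $\|b_k\|=o(\|d_{xk}\|)$. Then $w^*$
is a KKT triple, and the following hold.\\
(1) The error of the full step satisfies
\begin{equation}\label{rate}
\|(\mu_k+\De\mu_k,\ w_k+d_k-w^*)\|=O(E_k^2+\|b_k\|)=o(E_k).
\end{equation}
It is $O(E_k^2)$ if $\|b_k\|=O(\|d_{xk}\|^2)$, and also if $B_k=\na_{xx}^2L(w_k)$.\\
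(2) If $\tau<1/2$, then $\alpha_k=1$ for all large $k$, so that Step~4 sets
$\mu=\min\{\mu_k,\gamma_0\phi_k\}$ and $w_{k+1}=w_k+d_k$. Hence $E_{k+1}=o(E_k)$, and
$E_{k+1}=O(E_k^2)$ in the two cases named in (1).
\end{thm}

\begin{proof}
Since $\{s_k\}$ is bounded, $\rho_k$ has a finite limit $\rho^*$, and $w^*$ is a KKT triple by
Lemma~\ref{lem:V}(2). At $(0,\rho^*,w^*)$ we have $z=x^*$ and $y=s^*/\rho^*$, so $z+y>0$ and
$R$ has a Lipschitz derivative near this point. Let $H_k^*=\partial_wR(0,\rho_k,w^*)$. By
Lemma~\ref{lem:H} with $J=J^*$, these matrices have a nonsingular limit.

As $R(0,\rho_k,w^*)=0$, we have $r_k=O(E_k+\mu_k)$, while $\mu_k=O(r_k^2)=o(r_k)$ by
\eqref{mu}. Therefore $r_k=O(E_k)$, and by Taylor's theorem
\begin{equation}\label{taylor}
|\De\mu_k|<\mu_k=O(E_k^2),\qquad R_k=H_k^*(w_k-w^*)+O(E_k^2).
\end{equation}
Outside the block $B_k$, the entries of $H_k$ and $H_k^*$ differ by $O(E_k)$. Inserting
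\eqref{taylor} in \eqref{newton} and inverting $H_k^*$, we obtain
\[
\|w_k+d_k-w^*\|=O\big(E_k^2+E_k\|d_k\|+\|b_k\|\big).
\]
The last two terms are $o(\|d_k\|)$, so $\|d_k\|=O(E_k)$, and \eqref{rate} follows. In both
special cases $\|b_k\|=O(E_k^2)$. This proves (1).

By \eqref{rate}, the residual after the full step is $o(E_k)$, and by \eqref{taylor},
$E_k=O(r_k)$. Thus $\psi_k(1)=o(\phi_k)$. If $\tau<1/2$, then $\alpha=1$ satisfies
\eqref{armijo} for large $k$, which proves (2).
\end{proof}

Parts (1) and (2) give Theorems~5.4 and~5.5 of \cite{LDH}, where the new barrier parameter is
understood before any further cut. The conditions on $(B_k-B^*)d_x$, imposed there for every
$d_x$, are needed only for $d_x=d_{xk}$.

\section{Examples}

We now show that each of (D), (R) and (L) is needed. That line-search Newton methods can stall
where the Jacobian degenerates is well known; see \cite{BMN}. The point here is to satisfy
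every printed hypothesis of \cite{LDH}.

The first two examples share a construction. Take $n=m=1$, $\mu=1/9$, $\rho_0=1$, $\eta=2$,
$\gamma_0=\tau=\sigma=1/2$, $\delta=1/4$ and $w_0=(4/3,0,4/3)$. Define
\[
a_k=4^{-k-1},\qquad t_0=1,\qquad t_{k+1}=(1-a_k)t_k,\qquad \bar t=\lim t_k .
\]
Then $0<t_k-\bar t=\sum_{i\ge k}a_it_i\le\frac43a_kt_k$. In particular $\bar t\ge2/3$, and
\begin{equation}\label{over}
\bar t-(1-\alpha)t_k\ \ge\ \tfrac23\alpha t_k\ >\ t_k-\bar t\qquad\text{for }\alpha\ge4a_k .
\end{equation}
We regard $h$ as a function of $t=x-1/3$ and let $f'(x)=x+g(t)$. The functions $g$ and $h$ are
chosen below, with $h(t_k)=t_kh'(t_k)\ne0$.

We claim that $x_k=s_k=t_k+1/3$, $\mu_k=1/9$ and $\rho_k=1$ for all $k$. Suppose that iteration
$k$ starts with these values. On the set $x=s$ we have $z=y=1/3$ and
\begin{equation}\label{line}
2\phi=(g-h'\la)^2+h^2+t^2 .
\end{equation}
Thus $\phi\ge2/9$ at $w_k$, there is no cut, and $\De\mu_k=0$. System \eqref{newton} gives
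\[
d_{xk}=d_{sk}=-t_k,\qquad h'(t_k)(\la_k+d_{\la k})=g(t_k)-(B_k-1)t_k .
\]
The trial points have $x=s$ and $t=(1-\alpha)t_k$, and Step~5 keeps $\rho=1$. So the claim follows
by induction if $\alpha=a_k$ is accepted and all trial steps $\alpha\ge4a_k$ are rejected. For
bounded $B_k$, Assumption~\ref{ass:g} then holds and $\rho_k$ is constant, but $\mu_k\not\to0$.
This excludes all three cases of \cite[Theorem~4.4]{LDH}.

\begin{exa}[Condition (D) cannot be dropped]\label{ex:D}
Let $h=t$, so that (R) holds. Let $g$ be a smooth positive function on $\RR$ with
\[
g(t)^2+2t^2=t\big(3+(t-\bar t)^2\big)\qquad\text{for }1/2\le t\le1,
\]
and let $B_k=1+g(t_k)/t_k$. These numbers are positive and bounded, and $\la_k=0$ for all $k$.
The step $\alpha=1$ is rejected, since \eqref{armijo} would require $g(0)=0$. The other trial
points have $t\in[1/2,1]$, where by \eqref{line} the test \eqref{armijo} reads
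$|t-\bar t|\le t_k-\bar t$. It holds for $\alpha=a_k$, and by \eqref{over} it fails for
$\alpha\ge4a_k$.
\end{exa}

\begin{exa}[Condition (R) cannot be dropped]\label{ex:R}
Let $g=1/3$ and $c_k=a_k^3$. Let $S$ be a smooth function equal to $0$ near $0$ and to $1$ near
$1$. Put $h(t)=(\bar t-t)^3$ for $t\le\bar t$, $h(t)=c_0t$ for $t\ge1$, and
\[
h(t)=t\Big[c_{k+1}+(c_k-c_{k+1})\,S\Big(\frac{t-t_{k+1}}{t_k-t_{k+1}}\Big)\Big]
\qquad\text{for }t_{k+1}\le t\le t_k .
\]
On this interval $h^{(i)}=O(a_k^{3-i})$ for $i=0,1,2$, so $h$ is $C^2$ also at $\bar t$. We have
$h'(t_k)=c_k$ and $h''(t_k)=0$. Hence $B_k=1$ is the exact Hessian, and (D) holds.

Let $q_k=3c_k\la_k$, and add $0\le q_k\le a_k$ to the induction hypothesis. The trial multiplier
$\la$ satisfies $3c_k\la=q_k+\alpha(1-q_k)\in[\alpha,\alpha+a_k]$. If $\alpha\ge4a_k$, then
$h'(t)\le-3(4\alpha/9)^2$ by \eqref{over}. Thus $g-h'\la\ge\frac{16}{81}(\alpha/a_k)^3>12$, and the
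step is rejected because $\phi_k<1$. If $\alpha=a_k$, then $0\le q_{k+1}\le2a_k/64\le a_{k+1}$. The
three terms of \eqref{line} contribute to $2\psi_k(a_k)-2(1-a_k)\phi_k$ at most
\[
\tfrac19\big(1-(1-a_k)^3\big)\le\tfrac13a_k,\qquad 0,\qquad -a_k(1-a_k)t_k^2\le-\tfrac13a_k,
\]
respectively. So this step is accepted.
\end{exa}

\begin{exa}[Condition (L) cannot be dropped]\label{ex:L}
Let $n=2$, $f=x_1+x_2$, $h=x_1-x_2$ and $B_k=B^*=0$. Take $\rho_0=1$, $\eta=2$,
$\gamma_0=\sigma=1/2$ and $\tau=1/4$. The first two blocks of $R$ are affine, and they vanish
exactly when $x=(\xi,\xi)$ and $s=(1-\la,1+\la)$. The iteration preserves this form, and $\rho$
stays equal to $1$ while $|\la|\le1$. Start from $\la=\xi=\mu=\varepsilon$. We show that, for small
$\varepsilon>0$, the inequalities
\begin{equation}\label{inv}
0<\la\le\varepsilon,\qquad 0<\mu\le\varepsilon,\qquad 0<\xi\le2\mu
\end{equation}
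hold at every entry to Step~1. The constants in $O(\cdot)$ below are absolute.

Assume \eqref{inv}. Then $y_j=1+O(\varepsilon)$, $z_j=\mu/y_j$ and $\|R\|=O(\mu)$, so a cut occurs.
There are finitely many cuts, since $\phi\to\xi^2>0$ as $\mu\to0$. The last one starts from $2\mu_k$,
so $2\mu_k>(r_k+O(\mu_k))^2$, while $\mu_k\le r_k^2=O(\varepsilon r_k)$. Consequently
\[
\theta:=\frac{\mu_k+\De\mu_k}{\mu_k}=\min\Big\{1,\frac{r_k^2}{4\mu_k}\Big\}
\in\Big[\frac14,\ \frac12+O(\varepsilon)\Big].
\]
Write the value of $\xi$ after the full step as $p\mu_k$. Multiplying row $j$ of the last block of
\eqref{newton} by $(z_j+y_j)/z_j$ gives
\[
y_j^2\,p+(-1)^jd_\la=\theta y_j+z_j-\xi,\qquad j=1,2 .
\]
The solution $(p,d_\la)$ is a smooth function of $(\la,\xi,\mu_k,\theta)$ near $\{(0,0,0)\}\times[0,1]$,
and $d_\la$ is odd in $\la$ by the symmetry between the two indices. At $\xi=\mu_k=0$ it is
$p=\theta/(1+\la^2)$ and $d_\la=-\theta\la(1-\la^2)/(1+\la^2)$. Hence
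\[
p=\theta+O(\varepsilon),\qquad d_\la=-\la\big(\theta+O(\varepsilon)\big).
\]
The residual after the full step is $O(\mu_k)=O(\varepsilon r_k)$, so this step is accepted. Moreover
$0<p\le2\theta$ and $\frac13\la_k\le\la_{k+1}\le\frac45\la_k$, which restores \eqref{inv}.

Every iteration contains a cut, so $\mu_k\to0$ and $w_k\to w^*=((0,0),0,(1,1))$.
Assumption~\ref{ass:l} holds, with item (5) vacuous. Yet $E_k\ge\la_k\ge3^{-k}\varepsilon$, so the
convergence is not superlinear.
\end{exa}

\section{Conclusion}

The relaxation method of Liu, Dai and Huang has the monotone potential $\|R\|+\kappa\sqrt\mu$. This
reduces global convergence to the single statement $\mu\to0$, which the Armijo rule supplies. The
bound $\mu_k\le\eta\phi_k$ reduces the local analysis to that of Newton's method. The conclusions of
the original theorems follow once the conditions (D), (R) and (L) used in their proofs are made
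explicit, and they can fail when any one of these is left out.

\begin{thebibliography}{99}
\bibitem{B} D.P. Bertsekas, \emph{Nonlinear Programming}, 2nd ed., Athena Scientific, Belmont, 1999.

\bibitem{BX} J.V. Burke and S. Xu, The global linear convergence of a noninterior path-following
algorithm for linear complementarity problems, \emph{Math. Oper. Res.} 23 (1998), 719--734.

\bibitem{BMN} R.H. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to
non-stationary points, \emph{Math. Program.} 99 (2004), 127--148.

\bibitem{DDLZ} Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a
path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376.

\bibitem{DLS} Y.-H. Dai, X.-W. Liu and J. Sun, A primal-dual interior-point method capable of rapidly
detecting infeasibility for nonlinear programs, arXiv:1807.02900.

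\bibitem{DES} R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods,
\emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.

\bibitem{DM} J.E. Dennis and J.J. Mor\'e, A characterization of superlinear convergence and its
application to quasi-Newton methods, \emph{Math. Comp.} 28 (1974), 549--560.

\bibitem{K} C. Kanzow, Some noninterior continuation methods for linear complementarity problems,
\emph{SIAM J. Matrix Anal. Appl.} 17 (1996), 851--868.

\bibitem{KP} C. Kanzow and H. Pieper, Jacobian smoothing methods for nonlinear complementarity
problems, \emph{SIAM J. Optim.} 9 (1999), 342--372.

\bibitem{LD} X.-W. Liu and Y.-H. Dai, A globally convergent primal-dual interior-point relaxation
method for nonlinear programs, \emph{Math. Comp.} 89 (2020), 1301--1329.

\bibitem{LDH} X.-W. Liu, Y.-H. Dai and Y.-K. Huang, A primal-dual interior-point relaxation method
with global and rapidly local convergence for nonlinear programs, \emph{Math. Methods Oper. Res.} 96
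(2022), 351--382; arXiv:2007.10803.

\bibitem{LDHS} X.-W. Liu, Y.-H. Dai, Y.-K. Huang and J. Sun, A novel augmented Lagrangian method of
multipliers for optimization with general inequality constraints, arXiv:2106.15044.

\bibitem{QSZ} L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear
complementarity problems and box constrained variational inequalities, \emph{Math. Program.} 87
(2000), 1--35.
\end{thebibliography}

\end{document}
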